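\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}

\title[Generalized $2^k-1$ and $2^k$ person Hat Game]{Bounds and exact solutions for the generalized $2^k-1$ and $2^k$ person Hat Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ebert's hat problem with two colors of unequal probability has been solved for at most five players. We study it for $2^k-1$ and $2^k$ players, for every $k\ge2$. If all players have the same probabilities $p$ and $q$, the maximal winning probability is $1-2^{-k}\bigl(1-(p-q)^{2^{k-1}}\bigr)$, and we characterize the optimal adequate sets. The value is unchanged if only the $2^{k-1}$ most biased players have these probabilities. For arbitrary probabilities we give upper and lower bounds. We also solve the game when a fixed number of players are more biased than the others, the others share a fixed nonzero bias and $k$ is large, and the seven person game when all probabilities lie in $[\frac38,\frac58]$. No computer search is used.
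\end{abstract}
\maketitle

\section{Introduction}
In the game introduced by Ebert~\cite{TE}, each of $N$ players receives a white or a black hat and sees every hat but his own. The players then act at the same moment: each one names a color or passes. They win when somebody names a color and every named color is that of the speaker's hat. The hats are independent, and player $i$ gets white with probability $p_i$ and black with probability $q_i=1-p_i$. These numbers are known when the strategy is chosen. The game is called \emph{symmetric} if all $p_i=\frac12$, \emph{asymmetric} if the $p_i$ have another common value, and \emph{generalized} if they may differ.

Lenstra and Seroussi~\cite{LS} identified the strategies with covering codes of radius one. The symmetric game has value $1-2^{-k}$ for $N=2^k-1$, by the Hamming codes~\cite{EMV}, and for $N=2^k$, by van Wee's bound~\cite{vW}. Johnson asked what happens with unequal probabilities (see~\cite{vU}). Van Uem solved the generalized game for three and four players~\cite{vU} and the asymmetric game for five players~\cite{vU5}, with the help of computer enumeration. We know of no solution of the asymmetric game beyond five players. Coverings of small product measure were studied by Kontoyiannis~\cite{Ko}, for a radius proportional to $N$.

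We treat the two infinite families that begin with three and four players. Order the biases $\theta_i=|p_i-q_i|$ so that $\theta_1\ge\dots\ge\theta_N$, and let $L$ be the least probability of losing. Our main result is that for $N=2^k-1$ and $N=2^k$, with $k\ge2$ and $m=2^{k-1}$,
\begin{equation}\label{main}
\frac{1-\theta_1^{\,m}}{2m}\ \le\ L\ \le\ \frac{1-\theta_1\theta_2\cdots\theta_m}{2m}.
\end{equation}
This solves the game whenever $\theta_1=\theta_m$, and in particular it solves the asymmetric game for every $p$. The weight enumerators of the smallest covering codes of these lengths are known~\cite{SS,BER}. The difficulty is that a larger code can have a smaller probability, so the lower bound has to cover codes of every size. For $N\ge5$ we do not determine $L$ for all probability vectors, as \cite{vU} does for $N=3,4$.

Section~\ref{sec:adequate} recalls adequate sets and derives two formulas for their probability. Sections~\ref{sec:odd} and~\ref{sec:even} prove \eqref{main}. Between them, section~\ref{sec:seven} solves the seven person game with arbitrary probabilities in $[\frac38,\frac58]$. Section~\ref{sec:asym} finds all optimal adequate sets in the asymmetric case. Section~\ref{sec:few} gives the exact value, for large $k$, when a fixed number of players in an asymmetric game are made more biased. Section~\ref{sec:N} deals with arbitrary $N$. The last two sections compare the two families and discuss computation.

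\section{Adequate set}\label{sec:adequate}
White has code 0 and black has code 1. After exchanging the colors of some players and renumbering, we have
\[
1>p_1\ge p_2\ge\dots\ge p_N\ge\tfrac12,\qquad \theta_i=p_i-q_i .
\]
We assume this throughout. Let $B=\{0,1\}^N$, let $\zero$ be the all white configuration, and let $P(C)$ be the probability of $C\subset B$. Distance means Hamming distance, and $U(x)$ is the set of points at distance at most 1 from $x$. Whenever $k$ occurs, $k\ge2$ and $m=2^{k-1}$.

\begin{definition}
A set $C\subset B$ is adequate if it meets $U(x)$ for every $x\in B$. We write $L$ for the minimum of $P(C)$ over the adequate sets, and call an adequate set optimal if it attains $L$.
\end{definition}

\begin{theorem}[\cite{LS,vU}]\label{basic}
The maximal winning probability is $1-L$.
\end{theorem}
\begin{proof}
In a winning configuration some player guesses correctly, and changing his hat gives a losing configuration. So the losing configurations form an adequate set. Conversely, let $C$ be adequate. Two configurations agree with what a player sees. If exactly one of them is in $C$, he guesses according to the other, and otherwise he passes. This wins everywhere outside $C$.
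\end{proof}

\begin{lemma}\label{mono}
$L$ does not increase when every $p_i$ is replaced by $p_1$.
\end{lemma}
\begin{proof}
As a function of one $p_i$, $L$ is a minimum of affine functions, so it is concave. It is also symmetric about $\frac12$. Hence it is non-increasing on $[\frac12,1)$.
\end{proof}

For a function $\varphi$ on $B$, let $T\varphi(x)$ be the sum of $\varphi$ over the $N$ neighbors of $x$. To a set $C$ with indicator function $f$ we attach three functions:
\[
\eps=(T+1)f-1,\qquad \sigma=T(T+2)f-(N+2),\qquad \tau=(T+1)\sigma .
\]
So $\eps(x)=|C\cap U(x)|-1$ is the usual excess. The set $C$ is adequate when $\eps\ge0$, and it is a perfect code when $\eps=0$.

Next we scale all biases by a common factor. Choose $\theta\in(0,1)$ and put
\[
p=\frac{1+\theta}2,\qquad q=\frac{1-\theta}2,\qquad v=\sqrt\theta,\qquad w=1-v .
\]
For $v\le u\le1$ define
\[
\nu_u(x)=\prod_{i=1}^N\frac{1+(-1)^{x_i}u^2\theta_i/\theta}{2},\qquad
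\nu_u(\varphi)=\sum_{x\in B}\nu_u(x)\varphi(x).
\]
Then $\nu_v=P$. We write $\nu$ for the other end of the path, $u=1$. The weights $\nu_u(x)$ sum to 1, and they are nonnegative if $\theta\ge\theta_1$. If all $\theta_i=\theta$, then $\nu(\varphi)=\varphi(\zero)$.

\begin{lemma}\label{formulas}
For every $C\subset B$,
\begin{align}
\theta^{-\frac{N+1}2}\Bigl(P(C)-\frac1{N+1}\Bigr)+\frac1{N+1}
&=\nu(f)+\int_v^1\frac{\nu_u(\eps)}{u^{N+2}}\,du,\label{first}\\
\theta^{-\frac N2}\Bigl(P(C)-\frac1N\Bigr)+\frac1N
&=\nu(pf+q\eps)+\frac{w^2}2\,\nu(\sigma)+R,\label{third}
\end{align}
where
\[
R=\frac12\int_v^1\frac{(u-v)^2\,\nu_u(\tau)}{u^{N+3}}\,du .
\]
\end{lemma}
\begin{proof}
Put $\Phi_\varphi(u)=u^{-N}\nu_u(\varphi)$. For a character $\chi(x)=(-1)^{\sum_{i\in S}x_i}$ we have $T\chi=(N-2|S|)\chi$, and $\Phi_\chi$ is a constant times $u^{2|S|-N}$. The characters span all functions on $B$. So for every $\varphi$ and every $r$,
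\begin{equation}\label{diff}
\frac{d}{du}\bigl(u^{-r}\Phi_\varphi\bigr)=-u^{-r-1}\Phi_{(T+r)\varphi}.
\end{equation}
Take $r=1$ and $\varphi=f-\frac1{N+1}$, so that $(T+1)\varphi=\eps$. Integration from $v$ to 1 gives \eqref{first}.

Now let $h=f-\frac1N$. Then $Th=\eps-f$ and $T(T+2)h=\sigma$. Using \eqref{diff} with $r=0,1,2$ we find
\[
\Phi_h'=-u^{-1}\Phi_{Th},\qquad \Phi_h''=u^{-2}\Phi_{\sigma-Th},\qquad \Phi_h'''=-u^{-3}\Phi_\tau .
\]
Taylor's formula at $u=1$, with integral remainder, gives
\[
\Phi_h(v)=\nu(h)+\Bigl(w-\frac{w^2}2\Bigr)\nu(\eps-f)+\frac{w^2}2\,\nu(\sigma)+R .
\]
Since $w-\frac{w^2}2=q$, this is \eqref{third}.
\end{proof}

Note: For a perfect code and equal biases, \eqref{first} is an integrated form of the classical differential equation for the weight enumerator~\cite{SS}. Here we keep the excess as a remainder term.

\section{Generalized $2^k-1$ person two color Hat Game}\label{sec:odd}
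Let $N=2^k-1$. Give the players the different nonzero vectors $h_1,\dots,h_N$ of $\mathbb F_2^k$, in such a way that $h_1,\dots,h_m$ are those with first coordinate 1. For $s\in\mathbb F_2^{k-1}$ let
\[
H_s=\Bigl\{x\in B:\ \sum_i x_ih_i=(1,s)\Bigr\}.
\]
This is a coset of a Hamming code, so it is adequate. In the corresponding strategy, player $i$ computes $y=(1,s)+\sum_{l\ne i}x_lh_l$ and acts as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$y=0$ & $y=h_i$ & otherwise\\
\hline
guess black & guess white & pass\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{odd}
For every $N$ and all probabilities,
\begin{equation}\label{general}
L\ge\frac{1-\theta_1^{(N+1)/2}}{N+1}.
\end{equation}
For $N=2^k-1$ the bounds \eqref{main} hold. If moreover $\theta_1=\theta_m$, the maximal winning probability is $1-\frac{1-\theta_1^m}{2m}$ and every $H_s$ is optimal.
\end{theorem}
\begin{proof}
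By Lemma~\ref{mono} and continuity, it suffices to prove \eqref{general} when all $\theta_i=\theta>0$. In that case the right side of \eqref{first} is nonnegative for every adequate set, which gives \eqref{general}.

Let $N=2^k-1$. The $m$ sets $H_s$ partition the event that $x_1+\dots+x_m$ is odd. This event has probability $\frac12(1-\theta_1\cdots\theta_m)$. So the average of the $P(H_s)$ is the upper bound in \eqref{main}. If $\theta_1=\theta_m$, the average equals the lower bound, and then so does every $P(H_s)$.
\end{proof}

\section{Generalized seven person two color Hat Game}\label{sec:seven}
In this section all seven probabilities may be different.

\begin{theorem}\label{seven}
Let $N=7$ and $p_1\le\frac58$. The maximal winning probability is $(7+D)/8$, where
\begin{align*}
D={}&\theta_1(\theta_2\theta_3\theta_4+\theta_2\theta_5\theta_6+\theta_3\theta_5\theta_7+\theta_4\theta_6\theta_7)\\
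&-\theta_2\theta_3\theta_6\theta_7-\theta_2\theta_4\theta_5\theta_7-\theta_3\theta_4\theta_5\theta_6 .
\end{align*}
An optimal adequate set consists of the configurations in which each of the groups $\{1,2,3,4\}$, $\{1,2,5,6\}$, $\{1,3,5,7\}$ has an odd number of black hats.
\end{theorem}
\begin{proof}
By continuity we may assume $\frac14\ge\theta_1>\dots>\theta_7>0$. Take $\theta=\theta_1$, so that $v\le\frac12$ and $\nu_u(x)\ge2^{-7}(1-u^2)^7$ for all $x$.

Suppose that $C$ is adequate but not perfect. Then $\sum_x\eps(x)=8|C|-128\ge8$. After the substitution $s=u^2$, the integral in \eqref{first} is at least
\[
\frac1{32}\int_{1/4}^1\frac{(1-s)^7}{s^5}\,ds=\frac1{32}\Bigl(35\ln4-\frac{2787}{64}\Bigr)>\frac18 .
\]
So $P(C)>\frac18$, whereas $L<\frac18$ by Theorem~\ref{odd}.

An optimal set $C$ is therefore a perfect code of length 7, and every such code is a coset of a Hamming code~\cite{Za}. The supports $S$ of the seven nonzero words of the dual code are the complements of the lines of a Fano plane. Expanding $f$ in characters gives
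\[
8P(C)=1+\sum_S\pm\prod_{i\in S}\theta_i ,
\]
with a minus sign when $\sum_{i\in S}x_i$ is odd on $C$. Since $P(C)<\frac18$, we have $\zero\notin C$. So $C$ contains a configuration in which only one player $c$ is black, and the minus signs belong to the sets containing $c$. Every Fano plane and every $c$ arise from some perfect code.

Take a line $\{c,a,b\}$. The other two lines through a point $i\in\{c,a,b\}$ split the remaining four points into two pairs. Let $M_i$ be the sum, over these two pairs, of the product of their biases. If $\Pi$ is the product of all four remaining biases, then
\[
1-8P(C)=\theta_c\theta_aM_b+\theta_c\theta_bM_a-\theta_a\theta_bM_c-\Pi .
\]
Any of the three points can take the role of $c$, and any assignment of the three splittings to the three points gives a Fano plane. Name the points so that $\theta_a>\theta_b$. By the rearrangement inequality, optimality forces
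\[
\theta_c>\theta_a>\theta_b\qquad\text{and}\qquad M_b>M_a>M_c .
\]
This holds for all three lines through $c$, so $c=1$.

Among the splittings of four different numbers, the least sum of products comes from pairing the largest with the smallest. So the three pairs collinear with 1 are nested: they are $\{2,7\}$, $\{3,6\}$, $\{4,5\}$. For $a=2$, $b=7$ we then get
\[
M_7=\theta_3\theta_4+\theta_5\theta_6,\quad M_2=\theta_3\theta_5+\theta_4\theta_6,\quad M_1=\theta_3\theta_6+\theta_4\theta_5 .
\]
This is the stated set, and $1-8P(C)=D$.
\end{proof}

\section{Generalized $2^k$ person two color Hat Game}\label{sec:even}
For $N=2^k$ the bound \eqref{general} is too weak, and we use \eqref{third}. We first need the signs of $\sigma$ and $\tau$. Let $n(x)$ be the number of elements of $C$ at distance 1 or 2 from $x$. An element $x\in C$ is \emph{isolated} if $n(x)=0$.

Part (a) below is the parity argument of van Wee~\cite{vW}. Congruences for the excess modulo odd primes were developed by Habsieger~\cite{Ha}. Boruchovsky, Etzion and Roth~\cite{BER} showed that a smallest code of length $2^k$ has no isolated elements. Larger codes can have them, and (b) and (c) control their effect.

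\begin{lemma}\label{signs}
Let $N$ be even and not divisible by 3, and let $C$ be adequate.
\begin{itemize}
\item[(a)] The values of $\sigma$ are even. For $x\in C$ we have $\sigma(x)=2n(x)-2$, and for $x\notin C$ we have $\sigma(x)\ge0$.
\item[(b)] The values of $\tau$ are nonnegative multiples of 6.
\item[(c)] If $\sigma(x)<0$, then $\tau(y)\ge6$ for some $y\in U(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $T^2=N+2T_2$, where $T_2$ sums over the points at distance 2. So $\sigma=Nf+2n-N-2$, which proves the first two claims. Also $\sigma=(T+1)\eps-1-f$. Outside $C$ this is at least $-1$, and being even it is at least 0.

(b) By (a), $\sigma$ is negative only at isolated elements, where it equals $-2$. A set $U(x)$ contains at most one isolated element. Hence $\tau$ is even and $\tau\ge-2$. The operator $T$ is a sum of commuting involutions, so $T^3\equiv T\pmod 3$. As $3\mid(N+1)(N+2)$, we get
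\[
\tau=T(T+1)(T+2)f-(N+1)(N+2)\equiv0\pmod3 .
\]
A multiple of 6 that is at least $-2$ is nonnegative.

(c) The operator $(T+1)^2=N+1+2T+2T_2$ is the identity modulo 2. Since $\sigma$ is even, $(T+1)\tau\equiv\sigma\pmod4$. If $\sigma(x)=-2$, the sum of $\tau$ over $U(x)$ is therefore not zero. Now use (b).
\end{proof}

\begin{lemma}\label{delta}
Let $N$ be even and not divisible by 3, let all $\theta_i=\theta>0$, and let $C$ be adequate. Then
\[
P(C)\ge\frac{1-\theta^{N/2}}N ,
\]
with equality if and only if $f(\zero)=\eps(\zero)=0$ and $\tau=0$ everywhere.
\end{lemma}
\begin{proof}
By \eqref{third} we have to examine the sign of
\[
\Delta=pf(\zero)+q\eps(\zero)+\frac{w^2}2\,\sigma(\zero)+R .
\]
By Lemma~\ref{signs}(b), $R\ge0$, with equality only if $\tau=0$ everywhere. In that event $\sigma\ge0$ by (c), and $(T+1)\sigma=0$ then gives $\sigma=0$.

\medskip\noindent CASE 1: $\sigma(\zero)\ge0$.

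All four terms of $\Delta$ are nonnegative. They all vanish exactly under the stated conditions.

\medskip\noindent CASE 2: $\sigma(\zero)<0$.

Now $\zero$ is an isolated element of $C$, and
\[
\Delta=p-w^2+R=R-\tfrac12(1-4v+v^2).
\]
We show that $\Delta>0$. For $v\ge\frac3{10}$ this holds because $1-4v+v^2<0$. Let $v<\frac3{10}$. By Lemma~\ref{signs}(c), $\tau\ge6$ at a configuration with at most one black hat. Therefore
\[
\nu_u(\tau)\ge6\cdot\frac{1-u^2}2\Bigl(\frac{1+u^2}2\Bigr)^{N-1}\ge3(1-u^2)u^{N-1}.
\]
Further,
\[
\int_v^1\frac{(u-v)^2}{u^4}\,du=\frac{w^3}{3v},\qquad \int_v^1\frac{(u-v)^2}{u^2}\,du\le w^3 .
\]
Since $w^3>0.343>v$, we obtain
\[
R\ge\frac32\Bigl(\frac{w^3}{3v}-w^3\Bigr)=\frac{w^3}{v}\cdot\frac{1-3v}2>\frac{1-3v}2>\frac{1-4v+v^2}2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{even}
If $N$ is even and not divisible by 3, then for all probabilities
\begin{equation}\label{evenbound}
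L\ge\frac{1-\theta_1^{N/2}}{N}.
\end{equation}
For $N=2^k$ the bounds \eqref{main} hold. If moreover $\theta_1=\theta_m$, the maximal winning probability is $1-\frac{1-\theta_1^m}{2m}$. It is attained when player $N$ always passes and the others use any of the sets $H_s$.
\end{theorem}
\begin{proof}
Lemmas~\ref{mono} and~\ref{delta} give \eqref{evenbound} for $\theta_1>0$, and continuity gives it for $\theta_1=0$. The sets $H_s\times\{0,1\}$ are adequate, so the remaining claims follow from Theorem~\ref{odd}.
\end{proof}

Note: The bound \eqref{evenbound} fails for $N=6$. Describe a configuration by its set of black hats. The sets
\[
\{1\},\ \{2,3\},\ \{2,4\},\ \{5,6\},\ \{2,5,6\},\ \{3,4,5\},\ \{3,4,6\},
\]
together with all sets of size at least 4, form an adequate set. If all $q_i=q$, its probability is $q-2q^2+q^3+O(q^4)$. The right side of \eqref{evenbound} is $q-2q^2+\frac43q^3$.

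\section{Asymmetric and symmetric two color Hat Game}\label{sec:asym}
\begin{theorem}\label{asym}
Let $N=2^k-1$ or $N=2^k$, and let all $p_i=p>\frac12$. The maximal winning probability is
\[
1-\frac{1-(p-q)^{2^{k-1}}}{2^k}.
\]
An adequate set is optimal if and only if it has $2^{N-k}$ elements, does not contain $\zero$, and contains exactly one configuration with a single black hat. In particular, the optimal sets do not depend on $p$.
\end{theorem}
\begin{proof}
The value is given by Theorems~\ref{odd} and~\ref{even}. The last two conditions on the set say that $f(\zero)=\eps(\zero)=0$.

Let $N=2^k-1$. By \eqref{first}, $C$ is optimal exactly when $f(\zero)=0$ and $\eps=0$ everywhere. As $\eps\ge0$ and $\sum_x\eps(x)=2^k|C|-2^N$, the latter means $|C|=2^{N-k}$.

Let $N=2^k$. We use the equality case of Lemma~\ref{delta}. As $\tau\ge0$ and $\sum_x\tau(x)=(N+1)(N+2)(N|C|-2^N)$, we have $\tau=0$ exactly when $|C|=2^{N-k}$.
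\end{proof}

Note 1: For three and four players the value is $1-pq$, as found in \cite{vU}. For seven and eight players it is $1-pq(p^2+q^2)$.

\medskip
Note 2: In the symmetric game \eqref{main} reduces to the known value $L=2^{-k}$, and all adequate sets with $2^{N-k}$ elements are optimal.

\section{Hat Game with a few more biased players}\label{sec:few}
Fix $j\ge1$ and numbers $1>p_1\ge\dots\ge p_j\ge p>\frac12$. Players $j+1,\dots,N$ all have probability $p$. We apply section~\ref{sec:adequate} with $\theta=p-q$, so that $\nu$ can now take negative values. Explicitly, $\nu(x)=\prod_i\omega_i(x_i)$ with
\[
\omega_i(0)=1+r_i,\qquad \omega_i(1)=-r_i,\qquad r_i=\frac{p_i-p}{p-q}\ge0 .
\]
Let $b(x)$ be the number of black hats among players $j+1,\dots,N$. Then $\nu$ vanishes outside $Z=\{x:b(x)=0\}$, which we identify with $\{0,1\}^j$. Call a set \emph{separated} if its elements have mutual distances at least 3. Put
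\[
\gamma=\min\Bigl\{\sum_{z\in X}\prod_{i=1}^j\omega_i(z_i):\ X\subset\{0,1\}^j\text{ separated}\Bigr\}.
\]
This number does not depend on $N$.

The integral in \eqref{first} has the form $\sum_xg(x)\eps(x)$, and the term $R$ in \eqref{third} has the form $\sum_xg(x)\tau(x)$. Here
\[
g(x)=\int_v^1K(u)\,u^{-N}\nu_u(x)\,du ,
\]
with $K(u)=u^{-2}$ in the first case and $K(u)=\frac12(u-v)^2u^{-3}$ in the second.

\begin{lemma}\label{weights}
There are $c,t>0$ and $\lambda>1$, independent of $N$, such that for large $N$ we have $g(x)\ge c\,t^{b(x)}\lambda^N$ for all $x\in B$, in both cases.
\end{lemma}
\begin{proof}
Let $z=(x_1,\dots,x_j)$. We can write
\[
u^{-N}\nu_u(x)=\psi_z(u)\,\alpha(u)^{N-j}\beta(u)^{b(x)},\quad
\alpha(u)=\frac{1+u^2}{2u},\quad \beta(u)=\frac{1-u^2}{1+u^2}.
\]
The $2^j$ functions $\psi_z$ are continuous, independent of $N$ and positive at $u=v$. Choose $v<u_1<u_2<1$ such that they are all positive on $[v,u_2]$. The functions $\alpha$ and $\beta$ are nonnegative and strictly decreasing on $[v,1]$. Splitting the integral at $u_1$ and $u_2$, and dropping the positive middle part, gives
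\[
g(x)\ge\beta(u_1)^{b(x)}\bigl(c_1\alpha(u_1)^{N-j}-c_2\alpha(u_2)^{N-j}\bigr),
\]
where $c_1,c_2>0$ do not depend on $N$ or $x$. Since $\alpha(u_1)>\alpha(u_2)>1$, we can take $t=\beta(u_1)$ and $\lambda=\alpha(u_1)$.
\end{proof}

For $N=2^k$ we also need a local version of the splitting of a smallest code into pairs, which was found in~\cite{BER}.

\begin{lemma}\label{pairs}
Let $N=2^k$, let $C$ be adequate, and suppose that $\tau(x)=0$ whenever $b(x)\le2$. Then $\sigma=0$ on $Z$ and $\nu(pf+q\eps)\ge\gamma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{signs}(c), $\sigma(x)\ge0$ whenever $b(x)\le1$. As $(T+1)\sigma=0$ on $Z$, we get $\sigma=0$ on $Z$. Call two different elements of $C$ at distance at most 2 a \emph{pair}. By Lemma~\ref{signs}(a), every element of $C\cap Z$ lies in exactly one pair.

For a pair $\{x,y\}$ the set $U(x)\cap U(y)$ has two elements, which we call its \emph{middle points}. They have positive excess and are at distance at most 2 from each other. The definitions give $T(T+2)\eps=\tau+N+2$, so
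\[
N\eps+2(T+T_2)\eps=N+2\quad\text{on }Z .
\]
As $N\ge4$, it follows that $\eps\le1$ on $Z$. A point $z\in Z$ with $\eps(z)=1$ is thus a middle point of exactly one pair. The same equation shows that exactly one other point within distance 2 of $z$ has positive excess. It must be the other middle point of that pair.

For each pair $\{x,y\}$ choose a coordinate $i$ with $x_i\ne y_i$. Name the middle points $x',y'$ so that $x'_i=x_i$ and $y'_i=y_i$. Since $\nu$ vanishes outside $Z$,
\begin{equation}\label{halves}
\nu(pf+q\eps)=\sum_{\text{pairs}}\Bigl(\bigl[p\nu(x)+q\nu(x')\bigr]+\bigl[p\nu(y)+q\nu(y')\bigr]\Bigr).
\end{equation}

We claim that at least one of the two brackets of each pair is nonnegative. Let $W$ be the product of $\omega_l(x_l)$ over the coordinates $l$ in which $x$ and $y$ agree. If $x$ and $y$ are neighbors, then $x'=x$ and $y'=y$, and the brackets are $W\omega_i(0)$ and $W\omega_i(1)$ in some order. If they differ in a second coordinate $d$, each of these two numbers is multiplied by one of the positive factors
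\[
p\,\omega_d(0)+q\,\omega_d(1)=p_d,\qquad p\,\omega_d(1)+q\,\omega_d(0)=q_d .
\]
Since $\omega_i(0)>0\ge\omega_i(1)$, the claim follows.

Delete one nonnegative bracket of every pair from \eqref{halves}. Let $X$ and $X'$ be the sets of points of $Z$ that remain with coefficient $p$ and $q$ respectively. Only one element and one middle point of each pair remain. By the first two paragraphs, $X$ and $X'$ are therefore separated. Hence
\[
\nu(pf+q\eps)\ge p\sum_{z\in X}\nu(z)+q\sum_{z\in X'}\nu(z)\ge\gamma .\qedhere
\]
\end{proof}

\begin{theorem}\label{few}
Fix $j$ and $1>p_1\ge\dots\ge p_j\ge p>\frac12$, and let all other players have probability $p$. There is a $k_0$, depending on these data, such that for $k\ge k_0$ and $N\in\{2^k-1,2^k\}$ the maximal winning probability is
\[
1-\frac{1-(p-q)^m}{2m}-\gamma\,(p-q)^m .
\]
\end{theorem}
\begin{proof}
We have to show that the minimum, over adequate sets, of the right side of \eqref{first} (for $N=2^k-1$) or \eqref{third} (for $N=2^k$) is $\gamma$. Let $N$ be so large that Lemma~\ref{weights} applies. In particular $g>0$ everywhere.

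\medskip\noindent CASE 1: $N=2^k-1$.

If $\eps>0$ somewhere on $Z$, the integral in \eqref{first} is at least $c\lambda^N$. As $\nu(f)$ is bounded, the right side exceeds $\gamma$ for large $N$. If $\eps=0$ on $Z$, then $C\cap Z$ is separated. So $\nu(f)\ge\gamma$, and the integral is nonnegative.

To attain $\gamma$ we use the following theorem of Avgustinovich and Krotov~\cite{AK}. If $X\subset\{0,1\}^k$ is separated and contains the zero word, there is a perfect code $C$ of length $2^k-1$ with
\[
X=\{z\in\{0,1\}^k:(z,0,\dots,0)\in C\}.
\]
By translation, this holds for every nonempty separated $X$. The minimum defining $\gamma$ is attained by a nonempty set, because $\nu(1,0,\dots,0)\le0$. For $k\ge j$, pad the words of such a set with zeros to length $k$. The resulting perfect code has $\eps=0$ and $\nu(f)=\gamma$.

\medskip\noindent CASE 2: $N=2^k$.

If $\tau(x)>0$ for some $x$ with $b(x)\le2$, then $R$ is at least a positive constant times $\lambda^N$. The other terms on the right of \eqref{third} are $O(N^2)$, so the right side exceeds $\gamma$ for large $N$. Otherwise it is at least $\gamma$, by Lemma~\ref{pairs} and $R\ge0$. The value is attained when player $N$ passes and the others use the code of Case 1.
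\end{proof}

Note: Only words with an odd number of ones can have negative weight, and two such words are at even distance. For $j\le3$ a separated set therefore contains at most one of them, and $\gamma=-r_1\prod_{i=2}^j(1+r_i)$.

\section{Generalized $N$ person two color Hat Game}\label{sec:N}
The simplest strategy lets player 1 guess white while the others pass. It wins with probability $p_1$. The cases $N=3,4$ of the next theorem are in \cite{vU}.

\begin{theorem}\label{single}
For $N\ge3$, the maximal winning probability equals $p_1$ if and only if
\[
\frac{p_1}{q_1}\ge1+\sum_{i=2}^N\frac{p_i}{q_i}.
\]
\end{theorem}
\begin{proof}
Call the right side $\rho$, and let $\pi$ be the distribution of hats $2,\dots,N$. Then $\pi(U(y))\le\rho\,\pi(y)$ for $y\in\{0,1\}^{N-1}$, with equality for the all black word $y^*$. For an adequate set $C$ let $C_a=\{y:(a,y)\in C\}$. Since $C$ meets $U((0,y))$, every $y\notin C_1$ is within distance 1 of $C_0$. So $\pi(C_1)\ge1-\rho\,\pi(C_0)$, and
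\[
P(C)=p_1\pi(C_0)+q_1\pi(C_1)\ge q_1+(p_1-q_1\rho)\,\pi(C_0).
\]
This proves that the condition is sufficient.

Equality holds in the last display for $C_0=\{y^*\}$ and $C_1=\{0,1\}^{N-1}\setminus U(y^*)$. This set is adequate, because for $N\ge3$ each neighbor of $y^*$ has a neighbor in $C_1$. Its probability is less than $q_1$ when $p_1<q_1\rho$.
\end{proof}

\begin{theorem}\label{large}
As $N\to\infty$ we have, uniformly in the probabilities,
\[
\frac{1-e^{-Nq_1}}{N+1}\le L\le(1+o(1))\min\Bigl(q_1,\frac1N\Bigr).
\]
So $L$ always has the order of $\min(q_1,\frac1N)$, and is asymptotic to it if $Nq_1\to0$ or $Nq_1\to\infty$. If all $q_i=q$, then uniformly in $q\in(0,\frac12]$,
\[
L=(1+o(1))\,\frac{1-e^{-Nq}}N .
\]
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{general} and $\theta_1\le e^{-2q_1}$. We know that $L\le q_1$. Kabatyanskii and Panchenko~\cite{KP} proved that there are binary codes of length $N$, covering radius one and size $(1+o(1))2^N/N$. The translates of such a code are adequate and have average probability $(1+o(1))/N$. This proves the upper bound, and also the last formula when $q\ge N^{-3/4}$.

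Now let all $q_i=q<N^{-3/4}$ and $p=1-q$. Following Graham and Sloane~\cite{GS}, consider the sets
\[
G_s=\Bigl\{x\ne\zero:\ \sum_i i\,x_i\equiv s\pmod N\Bigr\},\qquad s=1,\dots,N .
\]
A configuration with $b$ black hats has a neighbor in $G_s$ for at least $N-b$ values of $s$. Add the all black configuration to $G_s$. For every other $x$ without a neighbor in $G_s$, add a neighbor with one more black hat; it has probability $\frac qpP(\{x\})$. The enlarged set is adequate. The mean of $b$ is $Nq$, so averaging over $s$ gives
\[
L\le\frac{1-p^N}N+q^N+\frac{q^2}p=\frac{1-e^{-Nq}}N+O(q^2).
\]
In this range $q^2=o(\min(q,\frac1N))$, which completes the proof.
\end{proof}

\section{Comparison between $2^k-1$ and $2^k$ person Hat Game}
Van Uem~\cite{vU} found that a fourth player is of no use in the asymmetric game, but can help in the generalized game. Both facts persist for every $k$.

\begin{theorem}
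Let $N=2^k$. Removing player $N$, the least biased one, lowers the maximal winning probability by at most
\[
\frac{\theta_1^m-\theta_1\theta_2\cdots\theta_m}{2m}.
\]
There is no loss if $\theta_1=\theta_m$, or in the situation of Theorem~\ref{few}. The loss is positive if
\[
1+\sum_{i=2}^{N-1}\frac{p_i}{q_i}\le\frac{p_1}{q_1}<1+\sum_{i=2}^{N}\frac{p_i}{q_i}.
\]
\end{theorem}
\begin{proof}
Both games satisfy \eqref{main}, with the same $\theta_1,\dots,\theta_m$. Theorem~\ref{few} gives the same value for both. Under the last condition, Theorem~\ref{single} shows that the smaller team can reach only $p_1$, while the larger team can do better.
\end{proof}

\section{Computational complexity}
An exhaustive search for an optimal adequate set runs over $2^{2^N}$ sets, which is about $3.4\cdot10^{38}$ for seven players. In Theorem~\ref{seven}, and in Theorems~\ref{odd} and~\ref{even} when $\theta_1=\theta_m$, an optimal strategy is explicit. Each player evaluates $k$ parity checks, using $O(N\log N)$ bit operations. In Theorem~\ref{few} the value is found by a search over at most $2^{2^j}$ sets, however large $N$ is.

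\end{document}
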